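\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cx}{\le_{\rm cx}}

\begin{document}

\title{Optimal Rule Enforcing with Forgetful Offenders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A central authority has to collect fines from many offenders, can prosecute only a few, and cannot tell those who refuse to pay from those who forgot. Processing the offenders in order is known to help. Here we determine how much any mechanism can collect, and show that ordering achieves it. We assume that offenders are risk neutral, have known costs and forget independently of each other, that the authority can commit, and that its capacity restricts the set of offenders prosecuted over the whole period. Whatever a multi-round mechanism collects in its best equilibrium, a mechanism which sorts offenders by their donations collects, up to an arbitrarily small loss, in the only outcome surviving iterated strict dominance. If partial payments are forbidden, a secret order has the same guarantee precisely when the capacity is a matroid. For identical offenders we give the optimal revenue in closed form. We also show that for them a public order makes full compliance the unique outcome, using a number of extra prosecutions which does not depend on the population.
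\end{abstract}

\section{Introduction}

In this work, we ask how large a population can be made to follow a rule by an authority which can punish only a few of its members. The standard example is a city collecting traffic fines. An offender can pay a fine $F$, or risk a legal process which costs him $Q>F$. If the city prosecutes at random and nobody pays, then each risk is negligible and nobody has a reason to start paying.

Sychrovsky, Desai and Loebl~\cite{SDL} proposed to sort the offenders by their donations and to prosecute from the front of the resulting queue. Those at the front pay, which exposes the next ones. This avalanche is limited by forgetting: in every round each offender fails to act with probability $p$, and forgetful offenders use up the capacity. The authors solve a special case of their game and study cost-sharing coalitions. They also pose the \emph{Division problem}, which asks how the capacity should be split over time and among groups to maximize the donations.

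Behind these questions is a more basic one. The authority could also negotiate, run lotteries, send private warnings, or adapt to the payments it has seen. What is the most it can achieve by any means, and how much of this survives if it cannot choose the equilibrium?

\subsection{Main Contribution}

We answer both questions for risk-neutral offenders with known costs who forget independently of each other, and for an authority which can commit. The capacity is an arbitrary downward closed family of sets of offenders which can be prosecuted during the period. Revenue means voluntary payments.

\begin{enumerate}
\item \emph{Ordering by donations is optimal} (Theorem~\ref{thm:main}). Take any equilibrium of any mechanism. A mechanism we call Cut-Queue collects as much from every offender, up to a factor $1-\varepsilon$, in the only outcome surviving iterated strict dominance. If the equilibrium has full compliance and resists a family of cost-sharing coalitions, the outcome stays unique whichever of these coalitions form.

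For $n$ identical offenders, $T$ rounds and $K$ prosecutions in total, the optimal revenue is
\[
(1-p^T)\,\min\Big\{nF,\ \frac{Q}{p^T}\,\E\min\{K,B\}\Big\},\qquad B\sim B(n,p^T).
\]

\item \emph{Without partial payments, matroids are the exact boundary} (Theorems~\ref{thm:ticket} and~\ref{thm:nonmatroid}). If the capacity is a matroid, a secret order gives the same guarantee against individual offenders. For every other capacity there is an instance in which no system of private notices does, whatever rule is used to prosecute.

\item \emph{A public order is almost as good} (Theorem~\ref{thm:public}). Suppose some mechanism has an equilibrium in which identical offenders fully comply. Then a public order without partial payments makes this the unique outcome, using $\lceil F/(Q-F)\rceil$ extra prosecutions. If $Q\ge 2F$, one is enough for any population.
\end{enumerate}

The first result settles the Division problem for an authority which is free to choose its mechanism and has a fixed total capacity. With arrivals and a limit of $k$ prosecutions in every round, we find the optimal long-run revenue exactly in a range which includes the default parameters of~\cite{SDL}. Outside this range we find it only up to a relative error exponentially small in $k$, for fixed $F/Q$.

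\subsection{Related Work}

The mechanism of~\cite{SDL} is compared there with random prosecution, but not with all mechanisms. The closest work in this respect is by Chassang, Del Carpio and Kapon~\cite{CDK}. They show that a public priority order makes high compliance the unique rationalizable outcome, and that with insolvent taxpayers it is asymptotically optimal as the population grows. The comparison with an agent who cannot pay, which drives our Lemma~\ref{lem:bound}, also underlies their bound. Our optimality results hold for every population size, and extend to general capacities and to coalitions. Bad equilibria under limited capacity and the benefits of focused enforcement are studied in~\cite{BP,KK,EPT}. Sandomirskiy and Wincelberg~\cite{SW} obtain a stronger form of uniqueness when every deviation lowers total welfare, which here requires capacity proportional to the population.

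We borrow several tools. Slicing an outcome and penalizing the first agent to deviate is the idea of Abreu and Matsushima~\cite{AM}. In Cut-Queue the slices are parts of a donation, and the penalty has to come from the limited capacity and work against unknown coalitions. Our tickets adapt the rank uncertainty of Halac, Lipnowski and Rappoport~\cite{HLR} and the construction of Morris, Oyama and Takahashi~\cite{MOT}, which build on divide and conquer~\cite{Segal,Winter}. Decomposing a rule into priority orders is standard in auction theory~\cite{Border,AFHHM}. Our public rule is a fractional version of Alaei's magician~\cite{Alaei}, whose analysis gives a similar additive bound. Jiang, Ma and Zhang~\cite{JMZ} proved the magician optimal among online selection rules. Our contribution in that part is to show that uniqueness of equilibrium reduces every monotone public rule to an online one.

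\section{Problem Definition}

Informally, the offenders have several rounds in which to pay, and may miss some or all of them. The authority may communicate with them in any way. It is bound only by its capacity and by the law that paying the fine closes the case.

\subsection{Offenders and Capacity}

There is a set $\N$ of $n$ agents and there are $T$ rounds. Agent $a$ owes a fine $F_a\in(0,Q)$. He is \emph{attentive} in a random set of rounds $A_a\subseteq\{1,\dots,T\}$, which nobody else observes. The sets $A_a$ are independent, and their distributions are known and arbitrary subject to
\[
\delta_a=\Prob[A_a=\emptyset]\in(0,1).
\]
In the model of~\cite{SDL} we have $\delta_a=p^T$. We write $S=\{a:A_a=\emptyset\}$ for the set of agents who miss every round.

The \emph{capacity} is a family $\I$ of subsets of $\N$ which contains all singletons and is closed under taking subsets. In the \emph{standard case}, $F_a=F$ and $\delta_a=\delta$ for all $a$, and $\I$ consists of the sets of size at most $K$. We then write $\theta=F/Q$, and $B_m$ denotes a variable with the binomial distribution $B(m,\delta)$.

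\subsection{Mechanisms}

\begin{definition}[Mechanism]
A \emph{mechanism} is a randomized, history-dependent procedure to which the authority commits. Each round has three phases.
\begin{enumerate}
\item The authority sends private or public messages and offers each agent a set of actions. An action consists of a non-negative donation and a message. The \emph{null action}, with no donation and no message, is always offered.
\item Attentive agents choose an action. The others take the null action.
\item The authority may prosecute some agents, who then leave the game.
\end{enumerate}
The set $P$ of all prosecuted agents must belong to $\I$. The total donation $m_a$ of agent $a$ is at most $F_a$, and $m_a=F_a$ implies $a\notin P$.
\end{definition}

The \emph{cost} of $a$ is $m_a$, plus $Q$ if $a\in P$. An \emph{equilibrium} is a Nash equilibrium, possibly mixed, of agents minimizing their expected costs. We write $v_a=\E\,m_a$ and call $\sum_a v_a$ the \emph{revenue}. This is the revenue of the charity in~\cite{SDL}; it does not include the costs $Q$. We speak of \emph{full compliance} if $v_a=(1-\delta_a)F_a$ for all $a$, that is, if everyone outside $S$ pays his fine.

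A \emph{coalition} is a set of agents who agree on their strategies in advance and share their costs. The agreement is binding, and each member then acts on his own observations. An equilibrium \emph{resists} a family $\Col$ of coalitions if no $C\in\Col$ can lower its total expected cost by a joint change of strategies.

\subsection{Enforcement}

Our upper bounds hold for the best equilibrium. From our own mechanisms we require much more.

\begin{definition}[Enforcement]
Let $f=(f_a)$ be \emph{demands} with $0<f_a\le F_a$. Agent $a$ \emph{complies} if he donates $f_a$ in total whenever $a\notin S$. A mechanism \emph{enforces} $f$ if only complying strategies survive the iterated elimination of strictly dominated strategies.
\end{definition}

The elimination proceeds in steps $1,2,\dots$. Each step deletes the strategies which are strictly dominated when the opponents are restricted to their surviving strategies. If agents receive private notices before the first round, it is carried out separately for each notice, using conditional expected costs. To enforce $f$ \emph{under a partition} of $\N$ means the same, with the coalitions of the partition as the players. If a mechanism enforces $f$, then $v_a=(1-\delta_a)f_a$ in all its equilibria.

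\section{Analytic Solution}

We begin by showing that every equilibrium is constrained by a single static object.

\begin{definition}[Rule]
A \emph{rule} $\sigma$ assigns to each $U\subseteq\N$ a random set $\sigma(U)\subseteq U$ belonging to $\I$. The \emph{risk} of $a$ is $\rho_a(\sigma)=\Prob[a\in\sigma(S\cup\{a\})]$. For $D\subseteq C\subseteq\N$ let $\Phi_C(D)=\E\,|C\cap\sigma(S\cup D)|$. The rule \emph{deters} $C$ at demands $f$ if
\begin{equation}\label{eq:deter}
Q\big(\Phi_C(D)-\Phi_C(\emptyset)\big)>\sum_{a\in D}(1-\delta_a)f_a
\qquad\text{for all }\emptyset\ne D\subseteq C.
\end{equation}
\end{definition}

Note that $\Prob[a\in\sigma(S)]=\delta_a\rho_a(\sigma)$. Hence for $C=\{a\}$, condition~\eqref{eq:deter} says that $Q\rho_a(\sigma)>f_a$.

\begin{lemma}\label{lem:bound}
For every equilibrium of every mechanism there is a rule $\sigma$ with
\[
v_a\le(1-\delta_a)\min\{F_a,\,Q\rho_a(\sigma)\}\qquad\text{for all }a\in\N.
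\]
If the equilibrium has full compliance and resists $\Col$, then $\sigma$ also satisfies~\eqref{eq:deter} with weak inequality for $f=(F_a)$ and all $C\in\Col$.
\end{lemma}

\begin{proof}
Let $\sigma(U)$ have the equilibrium distribution of $P\cap U$ conditioned on $S=U$. Suppose the agents of a set $D$ always take the null action and the others keep their strategies. Nobody can distinguish this from $D\subseteq S$, and the sets $A_a$ are independent. The play is therefore distributed as the equilibrium play conditioned on $D\subseteq S$. Under this conditioning, $S$ has the unconditional distribution of $S\cup D$.

With $D=\{a\}$, we see that $a$ can secure the expected cost $Q\rho_a(\sigma)$. Hence
\[
Q\rho_a(\sigma)\ge v_a+Q\,\Prob[a\in P]\ge v_a+Q\delta_a\rho_a(\sigma).
\]
Also $v_a\le(1-\delta_a)F_a$, since agents in $S$ donate nothing.

Under full compliance, every $a\notin S$ donates $F_a$ and so $P\subseteq S$, almost surely. If $D\subseteq C$ deviates as above, the expected cost of $C$ is thus
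\[
\sum_{a\in C\setminus D}(1-\delta_a)F_a+Q\,\Phi_C(D).
\]
For $C\in\Col$ this is smallest at $D=\emptyset$, which is the second claim. \qed
\end{proof}

It is easy to attain this bound in \emph{some} equilibrium, by applying $\sigma$ to those who do not pay. The difficulty is that refusal by everyone is then typically an equilibrium too, and an optimal $\sigma$ may leave no spare capacity with which to break it.

\subsection{Cut-Queue: Ordering by Donations}

Our first mechanism sorts the agents by their donations and cuts the queue at a random amount. Everyone in front of the cut is treated as if he had paid nothing.

\begin{definition}[Cut-Queue]
The parameters are a rule $\sigma$, demands $f$, a number $\eta\in(0,1)$ and an integer $L$. The authority sends no messages. Agent $a$ may donate multiples of $f_a/L$, up to $f_a$ in total. His \emph{level} is $\lambda_a=Lm_a/f_a$. After round $T$, the authority runs at most one of the following branches.
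\begin{enumerate}
\item With probability $1-\eta$, it draws a uniform $u\in\{1,\dots,L\}$ and prosecutes $\sigma(\{a:\lambda_a<u\})$.
\item With probability $\eta/2$, it draws a uniform agent and prosecutes him if his level is $0$.
\item With probability $\eta/(4n)$, it prosecutes an agent of the lowest level among those with $0<\lambda_a<L$, if there are any. Ties are broken uniformly.
\end{enumerate}
\end{definition}

Agents of level $L$ are never prosecuted and $P\in\I$, so this is a mechanism.

\begin{proposition}\label{prop:cut}
Let $\sigma$ deter every $C\in\Col$ at demands $f$. Then there are $\eta$ and $L$ such that Cut-Queue enforces $f$ under every partition of $\N$ into members of $\Col$.
\end{proposition}

\begin{proof}
Choose $\eta$ so small that the finitely many inequalities~\eqref{eq:deter} hold with $(1-\eta)Q$ in place of $Q$. Let $\mu$ be the least positive probability of the form $\Prob[A_a=A]$, and take $L>8n^3/(\eta\mu)$.

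As there are no messages, a pure strategy of $a$ makes $\lambda_a$ a function of $A_a$. The \emph{floor} of the strategy is the least value of this function on non-empty sets of positive probability. The floor of a joint strategy is the least floor of a member. We prove the following claim for each $\ell<L$ and $C\in\Col$.
\begin{quote}
If all agents outside $C$ have floor at least $\ell$, then every joint strategy of $C$ with floor $\ell$ is strictly dominated.
\end{quote}
By induction, only strategies with floor at least $\ell$ survive $\ell$ steps. The case $\ell=L$ is the proposition.

The dominating strategy is as follows. From his first attentive round on, each member keeps his level at the maximum of $\ell+1$ and the level he would have under the old strategy. The final level changes exactly for the agents of the random set
\[
D=\{a\in C\setminus S:\ \lambda_a=\ell\text{ under the old strategy}\},
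\]
and it rises by one. We have $\Prob[D\ne\emptyset]>0$, and nothing changes when $D=\emptyset$. When $D\neq\emptyset$, the donations grow by at most $nQ/L$, and the first branch is affected only if $u=\ell+1$. Together these two effects cost $C$ at most $2nQ/L$, in expectation over the draws of the authority. Fix pure strategies of the outsiders. There are three cases.

\emph{Case 1: $\ell=0$.} When $D\ne\emptyset$, the coalition saves at least $\eta Q/(2n)$ in the second branch and loses at most $\eta Q/(4n)$ in the third. The difference exceeds $2nQ/L$.

In the other two cases $\ell\ge1$, so the second branch is unaffected. Moreover, the change never hurts $C$ in the third branch. Indeed, let $D\ne\emptyset$, so that the lowest positive level was $\ell$. If no outsider has level $\ell$, this branch was already certain to hit $C$. If some outsider has level $\ell$, it hit $C$ with probability at least $1/n$ and now never does.

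\emph{Case 2: $\ell\ge1$ and some outsider has floor $\ell$.} He has level $\ell$ with probability at least $\mu$, independently of $D$. Conditioned on $D\ne\emptyset$, the coalition saves at least $\mu\eta Q/(4n^2)>2nQ/L$ in the third branch.

\emph{Case 3: $\ell\ge1$ and all outsiders have floor above $\ell$.} For $u=\ell+1$, the set passed to $\sigma$ changes from $S\cup D$ to $S$. Let $d_a=\Prob[a\in D]$. Let $D'$ be independent of $S$ and contain each $a\in C$ independently with probability $d_a/(1-\delta_a)$. Both $S\cup D$ and $S\cup D'$ contain each $a$ independently with probability $\delta_a+d_a$. By the choice of $\eta$, the expected saving in the first branch is therefore
\[
\frac{(1-\eta)Q}{L}\,\E\big[\Phi_C(D')-\Phi_C(\emptyset)\big]
>\frac1L\,\E\sum_{a\in D'}(1-\delta_a)f_a=\frac1L\sum_{a\in C}d_af_a .
\]
The right side is exactly the expected extra donation. \qed
\end{proof}

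Combining the upper bound with this construction gives our main result.

\begin{theorem}[Optimality of ordering]\label{thm:main}
Let the capacity be arbitrary. Consider an equilibrium of any mechanism with expected donations $(v_a)$, and let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item Some Cut-Queue enforces demands $f$ with $(1-\delta_a)f_a\ge(1-\varepsilon)v_a$ for all $a$.
\item If the equilibrium has full compliance and resists $\Col$, then a single Cut-Queue enforces the demands $(1-\varepsilon)F_a$ under every partition of $\N$ into members of $\Col$.
\end{enumerate}
The supremum of revenue over all equilibria of all mechanisms equals its supremum over enforcing Cut-Queues, and both equal
\begin{equation}\label{eq:opt}
\max_\sigma\ \sum_{a\in\N}(1-\delta_a)\min\{F_a,\,Q\rho_a(\sigma)\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\sigma$ be any rule. Let $\sigma'(U)$ be $\sigma(U)$ with probability $1-\varepsilon$, and otherwise $U\cap\{b\}$ for a uniform agent $b$. Then $\rho_a(\sigma')=(1-\varepsilon)\rho_a(\sigma)+\varepsilon/n$, so we can choose $f_a$ with
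\[
(1-\varepsilon)\min\{F_a,Q\rho_a(\sigma)\}<f_a<\min\{F_a,Q\rho_a(\sigma')\}.
\]
The rule $\sigma'$ deters all singletons at $f$, and Proposition~\ref{prop:cut} shows that $f$ can be enforced. Together with Lemma~\ref{lem:bound}, this proves the first claim and~\eqref{eq:opt}. For the second claim, the rule from Lemma~\ref{lem:bound} deters every $C\in\Col$ at the demands $(1-\varepsilon)F_a$, and Proposition~\ref{prop:cut} applies again. \qed
\end{proof}

\subsubsection{The Standard Case}

The \emph{uniform rule} selects a uniformly random subset of $U$ of size $\min\{K,|U|\}$. For $1\le c\le n$ let
\[
q_c=\E\min\Big\{1,\frac{K}{c+B_{n-c}}\Big\}.
\]
In words, $q_c$ is the probability that the uniform rule selects a given one of $c$ agents who refuse to pay while the others comply. It is non-increasing in $c$, and $n\delta q_1=\E\min\{K,B_n\}$.

\begin{corollary}\label{cor:rev}
In the standard case, the optimal revenue~\eqref{eq:opt} is
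\[
R(n,K,\delta)=n(1-\delta)\min\{F,Qq_1\}=(1-\delta)\min\Big\{nF,\ \frac Q\delta\,\E\min\{K,B_n\}\Big\}.
\]
\end{corollary}

\begin{proof}
Every rule satisfies $\delta\sum_a\rho_a(\sigma)=\E|\sigma(S)|\le\E\min\{K,B_n\}=n\delta q_1$. The uniform rule has $\rho_a=q_1$ for all $a$. \qed
\end{proof}

We can also say how much cooperation the authority can withstand. The two conditions below differ by at most $\delta$. For $c=1$ they read $q_1\ge\theta$ and $q_1>\theta$.

\begin{proposition}
In the standard case, let $\Col$ consist of all coalitions of size at most $c$.
\begin{enumerate}
\item If some mechanism has an equilibrium with full compliance which resists $\Col$, then $q_c\ge\theta$.
\item If $q_c>\theta+\delta(q_1-\theta)$, then a Cut-Queue with the uniform rule enforces the full fine under every partition into members of $\Col$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim, take $\sigma$ from Lemma~\ref{lem:bound}. All risks are at least $\theta$, so for $|C|=c$ we get
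\[
\Phi_C(C)\ge\Phi_C(\emptyset)+c(1-\delta)\theta\ge c\delta\theta+c(1-\delta)\theta=c\theta .
\]
Now draw $C$ uniformly. Given $U=S\cup C$, the set $C$ is a uniform $c$-subset of $U$. Hence the average of $\Phi_C(C)$ is at most $c\,\E\min\{1,K/|U|\}=cq_c$.

For the second claim, let $|C|=m\le c$. Under the uniform rule, $\Phi_C(D)$ depends only on $d=|D|$ and equals $\Phi(d)=\E\,\varphi(d+B_{m-d})$, where
\[
\varphi(0)=0,\qquad \varphi(j)=\E\min\Big\{j,\frac{Kj}{j+B_{n-m}}\Big\}\quad(j\ge1).
\]
The function $\varphi$ is concave, and
\[
\Phi(d+1)-\Phi(d)=(1-\delta)\,\E\big[\varphi(d+B_{m-d-1}+1)-\varphi(d+B_{m-d-1})\big].
\]
Since $d+B_{m-d-1}$ is stochastically increasing in $d$, the function $\Phi$ is concave as well. Thus for $1\le d\le m$,
\[
\frac{\Phi(d)-\Phi(0)}{d}\ge\frac{\Phi(m)-\Phi(0)}{m}=q_m-\delta q_1\ge q_c-\delta q_1>(1-\delta)\theta .
\]
This is~\eqref{eq:deter}, and Proposition~\ref{prop:cut} applies. \qed
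\end{proof}

\subsection{Ticket-Queue: Ordering in Secret}

Cut-Queue needs finely divisible payments. We now turn to the opposite extreme, where each agent pays his whole demand or nothing.

\begin{definition}[Notice mechanism]
In a \emph{notice mechanism} with demands $f$, the authority draws a state $\omega$ from a known distribution. Before the first round it sends each agent a private notice, which is a function of $\omega$ with countably many values. There are no other messages. Agent $a$ pays $f_a$ or nothing. After round $T$, a rule $\sigma_\omega$ is applied to the set of agents who have not paid.

A \emph{Ticket-Queue} is a notice mechanism whose notices are distinct positive integers, called tickets. The authority goes through the non-payers in increasing order of tickets, and prosecutes each one whose addition keeps the prosecuted set in $\I$.
\end{definition}

Consider an agent in a notice mechanism, and fix his notice and the strategies of the others. Let $\rho$ be the probability that he is prosecuted if he does not pay. If his strategy leaves him unpaid with probability $d\ge\delta_a$, his expected cost is $f_a+d(Q\rho-f_a)$. Complying is thus strictly best exactly when $\rho>f_a/Q$.

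Matroids include the standard case, as well as offices with separate or overlapping jurisdictions. We use the following theorem of Edmonds~\cite{Edmonds}. Let $g$ be a non-decreasing submodular function on the subsets of $\N$ with $g(\emptyset)=0$. For an order $\pi$ of $\N$, let $\pi_a$ be the set of predecessors of $a$, and put $y^\pi_a=g(\pi_a\cup\{a\})-g(\pi_a)$. If $y\ge0$ and $\sum_{a\in X}y_a\le g(X)$ for all $X\subseteq \N$, then $y$ is coordinatewise at most a convex combination of the vectors $y^\pi$.

\begin{theorem}\label{thm:ticket}
Let $\I$ be a matroid, and let $\sigma$ be a rule with $Q\rho_a(\sigma)>f_a$ for all $a$. Then some Ticket-Queue enforces the demands $f$. In particular, the first claim of Theorem~\ref{thm:main} holds for Ticket-Queues.
\end{theorem}

\begin{proof}
Let $g(X)=\E\,\mathrm{rank}(S\cap X)$ and $y_a=\delta_a\rho_a(\sigma)$. The function $g$ is non-decreasing and submodular, and $\sum_{a\in X}y_a=\E|X\cap\sigma(S)|\le g(X)$. Moreover $y_a^\pi=\delta_a\rho_a^\pi$, where $\rho_a^\pi$ is the probability that $S\cap\pi_a$ does not span $a$. Edmonds' theorem gives a distribution $\nu$ on orders with
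\[
\sum_\pi\nu(\pi)\rho^\pi_a\ge\rho_a(\sigma)\qquad\text{for all }a.
\]
In a Ticket-Queue, a non-payer is prosecuted exactly when the earlier non-payers do not span him. So if the tickets induce the order $\pi$ and the predecessors of $a$ comply, then $a$ faces the risk $\rho^\pi_a$, whatever his successors do.

Let $\eta,\beta\in(0,1)$, and let $\Prob[Z=z]=(1-\beta)\beta^z$ for $z=0,1,\dots$. The tickets are drawn in one of two ways, with all choices independent of $Z$.
\begin{enumerate}
\item With probability $1-\eta$, draw $\pi$ from $\nu$ and give its $i$-th agent the ticket $Z+i$.
\item With probability $\eta$, give a uniform agent a uniform ticket from $\{1,\dots,n\}$. The others get $Z+n+1,\dots,Z+2n-1$ in a fixed order.
\end{enumerate}
Suppose $a$ holds the ticket $\tau$ and all holders of smaller tickets comply.

Let $\tau\le n$. With probability $\eta/n^2$, agent $a$ gets this ticket in the second way, and then he is first and his risk is $1$. He gets it in the first way with probability at most $1-\beta$. His conditional risk is thus at least $\eta/(\eta+n^2(1-\beta))$.

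Let $\tau>n$. The probability that $a$ gets this ticket is at most $(1-\beta)\beta^{\tau-2n}$. The probability that he gets it in the first way, with order $\pi$, is at least $(1-\eta)\nu(\pi)(1-\beta)\beta^{\tau}$. His conditional risk is thus at least $(1-\eta)\beta^{2n}\rho_a(\sigma)$.

Choose $\eta$ small and then $\beta$ close to $1$, so that both bounds exceed $f_a/Q$ for every $a$. By induction on $\tau$, only complying strategies survive $\tau$ steps for the holder of ticket $\tau$. For the last statement, use $\sigma'$ and $f$ from the proof of Theorem~\ref{thm:main}. \qed
\end{proof}

The matroid assumption cannot be weakened, even if we allow arbitrary notices and rules.

\begin{theorem}\label{thm:nonmatroid}
Suppose $\I$ is not a matroid. Then there are $\varepsilon>0$ and an instance with capacity $\I$ and $T=1$ with the following properties. Some rule has $Q\rho_a(\sigma)>F_a$ for all $a$, so that a Cut-Queue enforces the full fines. But no notice mechanism enforces demands with $f_a\ge(1-\varepsilon)F_a$ for all $a$.
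\end{theorem}

We defer the proof to Appendix~\ref{app:nonmatroid}.

\subsection{Public Order}

Finally, we forbid both partial payments and notices, and restrict ourselves to the standard case. A \emph{public mechanism} demands $F$ from everyone and applies a fixed rule $\sigma$ to those who have not paid after round $T$. It is \emph{monotone} if, for $a\in U$, the probability of $a\in\sigma(U)$ never increases when agents are added to $U$. Both random prosecution and prosecuting the first $K$ non-payers are monotone.

The best monotone mechanism goes down a public list and releases its capacity gradually. Let $X_1,\dots,X_n\in\{0,1\}$ be independent with mean $\delta$. Put $W_0=0$ and
\begin{equation}\label{eq:barrier}
Y_i=\min\{1,(h_i-W_{i-1})^+\},\qquad W_i=W_{i-1}+X_iY_i,
\end{equation}
where $h_i$ is the least number for which $\E Y_i=\theta$. In words, $h_i$ is the capacity released up to position $i$, and $W_i$ is the part already spent. A non-payer at position $i$ is assigned the risk $Y_i$.

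\begin{theorem}\label{thm:public}
In the standard case, the following are equivalent.
\begin{enumerate}
\item $h_n<K$.
\item Some monotone public mechanism enforces the full fine.
\item Some monotone public mechanism has full compliance in all its equilibria.
\end{enumerate}
Moreover, $h_n<(n-1)\delta\theta+F/(Q-F)$. Consequently, if any mechanism has an equilibrium with full compliance at capacity $K$, then a public mechanism enforces the full fine at capacity $K+\lceil F/(Q-F)\rceil$.
\end{theorem}

We defer the proof to Appendix~\ref{app:public}.

\subsection{Division Problem}

Let agents forget independently with probability $p\in(0,1)$ in each round, so that $\delta=p^T$. Fix the total capacity $K$. For an authority which may choose its mechanism, Corollary~\ref{cor:rev} answers both parts of the Division problem.

\emph{Time-Division always helps.} Since $q_1$ is non-increasing in $\delta$, the revenue $R(n,K,p^T)$ strictly increases with $T$. As $n\to\infty$, it tends to $KQ(p^{-T}-1)$. A single sorting after the last round is enough, so the whole gain comes from giving the agents more chances to remember.

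\emph{Group-Division never helps.} Running mechanisms separately in groups is itself a mechanism, so its revenue is at most $R(n,K,p^T)$.

For comparison, consider the one-round game $1$-Fines of~\cite{SDL} with a large population. An agent pays there if the probability that fewer than $K$ of his predecessors forget exceeds $\theta$. As $K\to\infty$, this holds for $(1+o(1))K/p$ agents. The resulting revenue is asymptotically a fraction $F/Q$ of the optimum.

We close with the environment of the general game of~\cite{SDL}. In each of $w\ge T$ rounds, $x$ agents arrive and stay for at most $T$ rounds, and at most $k$ agents can be prosecuted.

\begin{proposition}
Let $\delta=p^T$ and $\overline R=(1-\delta)\min\{xF,kQ/\delta\}$. No equilibrium of any mechanism has revenue above $w\overline R$. Cut-Queues, and also Ticket-Queues, enforce revenue arbitrarily close to $(w-T+1)R(x,k,\delta)$. Furthermore,
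\[
R(x,k,\delta)\ge\Big(1-e^{-k(1-\theta)^2/(2\theta)}\Big)\overline R,
\]
and $R(x,k,\delta)=\overline R$ whenever $\E\min\{k,B_x\}\ge\theta\delta x$.
\end{proposition}

\begin{proof}
A mechanism here is also a mechanism for an instance with $w$ rounds, $wx$ agents, total capacity $wk$ and $\delta_a\ge\delta$. Lemma~\ref{lem:bound} gives $v_a\le(1-\delta)F$ and $v_a\le\frac{1-\delta}{\delta}Q\,\delta_a\rho_a(\sigma)$. The upper bound follows from $\sum_a\delta_a\rho_a(\sigma)\le wk$.

For the lower bound, run a separate queue for each of the $w-T+1$ cohorts which stay for $T$ rounds. Each uses the $k$ prosecutions of its last round.

With $\lambda=\delta x$ we have
\[
\frac{R(x,k,\delta)}{\overline R}=\frac{\min\{\theta\lambda,\ \E\min\{k,B_x\}\}}{\min\{\theta\lambda,\ k\}},
\]
which gives the last claim. Let $\psi(\lambda)=\E\min\{k,N_\lambda\}$, where $N_\lambda$ is Poisson with mean $\lambda$. A binomial variable is below the Poisson variable of the same mean in the convex order, so $\E\min\{k,B_x\}\ge\psi(\lambda)$. The function $\psi$ is concave and increasing with $\psi(0)=0$, so $\psi(\lambda)\ge\min\{\theta\lambda,k\}\,\psi(k/\theta)/k$. Finally, the Chernoff bound gives $\psi(k/\theta)/k\ge\Prob[N_{k/\theta}\ge k]\ge1-e^{-k(1-\theta)^2/(2\theta)}$. \qed
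\end{proof}

The default parameters of~\cite{SDL} are $F=T=4$, $Q=6$, $x=32$, $k=2$ and $p=1/2$. For them, $\E\min\{k,B_x\}\approx1.476$ exceeds $\theta\delta x=4/3$. The full fine can therefore be enforced, and the optimal long-run revenue is exactly $120$ per round.

\section{Conclusion}

We determined the largest revenue which an authority with a given capacity can collect from independently forgetful offenders. We showed that ordering by donations approaches it with a unique outcome. Without partial payments, a secret order suffices exactly for matroids. For identical offenders, a public order enforces full compliance at the price of a bounded number of extra prosecutions.

\medskip

{\it Future work:} With arrivals and a limit on prosecutions in every round, our bounds do not always meet, and the exact optimum remains open in that case. Our mechanisms also rely on long chains of reasoning. This holds especially for Cut-Queue, whose number of levels $L$ is very large. It would be useful to know the optimum against offenders who perform only a few steps of elimination.

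\appendix

\section{Proof of Theorem~\ref{thm:nonmatroid}}\label{app:nonmatroid}

A non-empty downward closed family is a matroid if and only if the augmentation axiom holds for all its members $I,I'$ with $|I\setminus I'|=1$ and $|I'\setminus I|=2$; see~\cite[Theorem~39.1]{Schrijver}. So there are a set $J$ and agents $1,2,3\notin J$ with
\[
J\cup\{1\},\ J\cup\{2,3\}\in\I,\qquad J\cup\{1,2\},\ J\cup\{1,3\}\notin\I .
\]
Let $Q=1$ and let $\varepsilon$ be small. Agents $1,2,3$ have $\delta_a=1/2$ and $F_a=0.74$. Agents in $J$ have $\delta_a=F_a=1-\varepsilon$. All others have $\delta_a=1/2$ and $F_a=\varepsilon/(4n)$.

\subsubsection{A Deterring Rule}
With probability $\varepsilon/2$, select $U\cap\{b\}$ for a uniform agent $b$. Otherwise select $U\cap J$, together with agent $1$ if $1\in U$ and $\{2,3\}\not\subseteq U$, and together with $U\cap\{2,3\}$ in all other cases. Agents $1,2,3$ have risk at least $\frac34(1-\varepsilon/2)$. Agents in $J$ have risk at least $1-\varepsilon/2$, and the others at least $\varepsilon/(2n)$. Each risk exceeds the corresponding fine.

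\subsubsection{No Notice Mechanism Suffices}
Suppose a notice mechanism enforces demands $f_a\ge(1-\varepsilon)F_a$. At each notice $s$, an attentive agent can pay or refuse, and refusal is eliminated at some step $e(s)$. By induction on the steps, every notice keeps at least one of its two strategies, so paying is never eliminated. The risk at $s$ exceeds the demand against every profile which survives $e(s)-1$ steps. We apply this to three kinds of profiles.
\begin{enumerate}
\item[(i)] For any agent: all the others pay.
\item[(ii)] For agent $1$ with notice $s_1$: agent $2$ refuses at the notices $s_2$ with $e(s_2)\ge e(s_1)$, and otherwise everyone pays.
\item[(iii)] For agent $2$ with notice $s_2$: agent $1$ refuses at the notices $s_1$ with $e(s_1)>e(s_2)$, and otherwise everyone pays.
\end{enumerate}
Averaging over $\omega$, we obtain five risks exceeding $0.74(1-\varepsilon)$: those of agents $1,2,3$ in~(i), of agent $1$ in~(ii), and of agent $2$ in~(iii).

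By~(i), when everyone complies, each $a\in J$ is prosecuted with probability at least $\delta_af_a\ge(1-\varepsilon)^3$. Hence $J\not\subseteq P$ with probability at most $3n\varepsilon$. Let us count a prosecution only when $J\subseteq P$. Given $\omega$, each of the five risks is computed by forcing at most two of the agents $1,2,3$ into the set $U$ of non-payers. This multiplies probabilities by at most $4$. So each of the five counted risks is at least $0.74(1-\varepsilon)-12n\varepsilon$.

A counted prosecution of agent $1$ excludes those of agents $2$ and $3$. Fix $\omega$. Let $x,y,z$ be the probabilities of a counted prosecution of agent $1$ when $U\cap\{1,2,3\}$ is $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$, respectively. Measured in units of $1/4$, the counted risks of agents $1,2,3$ in~(i) are at most
\[
1+x+y+z,\qquad 4-x-z,\qquad 4-y-z .
\]
Their sum with weights $3,2,2$ is at most $19+x+y-z$. We add the counted risks in~(ii) and~(iii).
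\begin{itemize}
\item If $e(s_1)\le e(s_2)$, they are at most $2x+2z$ and $4-x-z$. The total is at most $23+2x+y\le26$.
\item If $e(s_1)>e(s_2)$, they are at most $1+x+y+z$ and $4-2x-2z$. The total is at most $24+2y-2z\le26$.
\end{itemize}
The weights sum to $9$, so averaging over $\omega$ gives
\[
9\big(0.74(1-\varepsilon)-12n\varepsilon\big)\le 26/4=6.5 .
\]
As $9\cdot0.74=6.66$, this is false for small $\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:public}}\label{app:public}

All random variables below take finitely many values. We write $W\cx V$ if $\E\phi(W)\le\E\phi(V)$ for all convex $\phi$. Equivalently, $\E W=\E V$ and $\E(W-t)^+\le\E(V-t)^+$ for all $t$.

\begin{lemma}\label{lem:cx}
Let $W\cx V$ and $Y=\min\{1,(h-W)^+\}$. Let $Z\in[0,1]$ be jointly distributed with $V$, with $\E Z=\E Y$. If $X\in\{0,1\}$ is independent of these variables, then $W+XY\cx V+XZ$.
\end{lemma}

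\begin{proof}
Conditioning on $X$, it suffices to show $W+Y\cx V+Z$. For $t\ge h$,
\[
\E(W+Y-t)^+=\E(W-t)^+\le\E(V-t)^+\le\E(V+Z-t)^+ .
\]
For $t\le h$,
\[
\E(t-W-Y)^+=\E(t-1-W)^+\le\E(t-1-V)^+\le\E(t-V-Z)^+ .
\]
As the means agree, the latter is equivalent to $\E(W+Y-t)^+\le\E(V+Z-t)^+$. \qed
\end{proof}

Since $W_i\ge W_{i-1}$, the numbers $h_i$ are non-decreasing. By induction, $W_i\le h_i$ for all values of $X_1,\dots,X_i$. Moreover, $W_n$ attains $h_n$. Indeed, by the minimality of $h_n$, the event $h_n-1\le W_{n-1}<h_n$ has positive probability, and on this event $X_n=1$ gives $W_n=h_n$.

\begin{proof}[of Theorem~\ref{thm:public}]
\emph{1 implies 2.} Number the agents $1,\dots,n$. Given the set $U$ of non-payers, evaluate~\eqref{eq:barrier} with $X_i=1$ exactly for $i\in U$. Prosecute $i\in U$ with probability $(1-\eta)Y_i+\eta$, where $\eta=\min\{1,(K-h_n)/n\}$. These probabilities sum to at most $W_n+n\eta\le K$. The polytope $\{y\in[0,1]^U:\sum_i y_i\le K\}$ has integral vertices, so they are the marginals of a random set of size at most $K$.

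Each $W_i$ is non-decreasing in $W_{i-1}$ and $X_i$, so the rule is monotone. The risk of $i$ depends only on his predecessors. If they comply, it equals $(1-\eta)\theta+\eta>\theta$. By induction on $i$, the full fine is enforced.

\emph{2 implies 3.} Equilibria use only strategies which survive the elimination.

\emph{3 implies 1.} Let $\rho_a^C$ be the risk of $a$ when the other members of $C$ comply and the remaining agents never pay. By monotonicity, it is non-decreasing in $C$. Start with $C=\emptyset$, and keep adding an agent $a\notin C$ with $\rho_a^C>\theta$ as long as there is one. If this stopped at $C\ne\N$, then compliance by $C$ and refusal by the others would be an equilibrium, contrary to assumption. So we can number the agents $1,\dots,n$ in the order in which they were added.

Let $X_i$ indicate that $i\in S$. Let $Z_i$ be the probability, given $S$, that $\sigma$ selects $i$ from $S\cup\{i,\dots,n\}$. It is a function of $X_1,\dots,X_{i-1}$, and $\E Z_i>\theta$. For $i\in S$, monotonicity shows that $Z_i$ is at most the probability that $\sigma$ selects $i$ from $S$. Hence $\sum_iX_iZ_i\le K$. Put
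\[
V_i=\sum_{j\le i}X_j\,\frac{\theta Z_j}{\E Z_j},
\]
so that always $V_n<K$. Lemma~\ref{lem:cx} and induction give $W_n\cx V_n$. Therefore $h_n=\max W_n\le\max V_n<K$.

\emph{The bound on $h_n$.} We claim that $W_{i-1}+\delta\theta\cx W_i$ for all $i$. For $i=1$ this is Jensen's inequality. For the induction step, apply Lemma~\ref{lem:cx} with $W=W_{i-1}+\delta\theta$, $h=h_i+\delta\theta$, $V=W_i$ and $Z=Y_{i+1}$. In particular, $\mathrm{Var}\,W_n\ge\mathrm{Var}\,W_{n-1}$.

Let $G=h_n-W_{n-1}\ge0$ and $Y=Y_n=\min\{1,G\}$. Then $GY=G-Y+Y^2$, and
\begin{align*}
0\le\mathrm{Var}\,W_n-\mathrm{Var}\,W_{n-1}
&=\delta\,\E Y^2-\delta^2\theta^2-2\delta\big(\E[GY]-\theta\,\E G\big)\\
&=\delta\big(2\theta-\E Y^2-\delta\theta^2-2(1-\theta)\E G\big).
\end{align*}
Thus $\E G<\theta/(1-\theta)=F/(Q-F)$. The bound follows from $h_n=(n-1)\delta\theta+\E G$.

Finally, suppose some mechanism has an equilibrium with full compliance at capacity $K$. Lemma~\ref{lem:bound} gives a rule with all risks at least $\theta$, so $n\delta\theta\le\E|\sigma(S)|\le K$. Hence $h_n<K+\lceil F/(Q-F)\rceil$, and the first implication applies. \qed
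\end{proof}

\end{document}
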